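\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mas}{\mathtt{mas}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Rfull}{R^{\mathrm{full}}}
\newcommand{\Rinf}{R^{\mathrm{inf}}}
\newcommand{\eps}{\epsilon}

\title{The Price of Graph-Structured Feedback\\ for Arbitrary Loss Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning with a feedback graph, playing an action reveals the losses of its neighbors. Regret bounds for this model pay for the logarithm of the number of actions, and so say nothing about large structured problems. We bound the regret for an arbitrary class of losses and an arbitrary graph, with no dependence on the number of actions. Our main theorem is that a fixed undirected graph with independence number $\alpha$ preserves the full-information rate: the regret is $\widetilde{\cO}\bigl(\alpha^{3/2}(\Rad_T+\sqrt T)\bigr)$, where $\Rad_T$ is the sequential Rademacher complexity of the class. For directed graphs, the size of the maximum acyclic subgraph replaces $\alpha$. If the graph changes over time and is shown before each round, every problem learnable with full information remains learnable, but at a polynomially slower rate, whose worst case we determine up to logarithmic factors. If the graph is shown only after the round, learning can be impossible with $\alpha=2$.
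\end{abstract}

\section{Introduction}

A player who repeatedly picks one of $K$ actions, and then sees the losses of all of them, can keep the regret over $T$ rounds at order $\sqrt{T\ln K}$. A player who sees only the loss of the chosen action suffers regret of order $\sqrt{KT}$ \cite{ACFS}. Mannor and Shamir \cite{MS} and Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir \cite{source} described the range between these extremes by a \emph{feedback graph}, in which an arc $i\to j$ means that playing $i$ reveals the loss of $j$. They found that such feedback multiplies the full-information regret by about $\sqrt\alpha$, where $\alpha$ is the independence number of the graph. Later work removed the need to see the graph in advance \cite{KNVM}, allowed missing self-loops \cite{ACDK}, treated short horizons \cite{KC}, and sharpened the logarithms \cite{EECC,CHZ}.

These bounds measure the difficulty of the underlying problem by $\ln K$. In much of online learning, however, the actions are classifiers, policies or high-dimensional vectors, and $\ln K$ exceeds $T$. Learning is possible because the losses of different actions are related. With full information, this is captured by the Littlestone dimension \cite{Lit,BPS} and the sequential Rademacher complexity $\Rad_T$ \cite{RST}. We ask what graph feedback costs in this generality.

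The usual method is to feed importance-weighted loss estimates to a full-information algorithm. It breaks down here. An estimate vanishes outside the observed neighborhood, so it inherits the complexity of the graph and loses the structure of the losses. The answer turns out to depend on two distinctions that change only logarithmic factors in the $\sqrt{\alpha T}$ bound.

\paragraph{Fixed vs.\ changing graph.} The graph may be the same in all rounds, or the adversary may choose a new one in each round.

\paragraph{Informed vs.\ uninformed setting.} Following \cite{source}, the player is \emph{informed} if the current graph is shown before the action is chosen, and \emph{uninformed} if it is shown afterwards.

\medskip
Our results, from the hardest setting to the easiest, are as follows.

\paragraph{Uninformed setting.} The regret can be linear, even for a class of Littlestone dimension $1$ and undirected graphs with $\alpha=2$ (Theorem~\ref{t:uninf}).

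\paragraph{Informed setting.} Let $\Rfull_n$ be the full-information minimax regret over $n$ rounds. For every loss class and every $n$, regret
\[
\frac Tn\,\Rfull_n+\cO\bigl(\sqrt{\alpha nT}\,\ln T\bigr)
\]
is achievable on any sequence of directed graphs with independence numbers at most $\alpha$ (Theorem~\ref{t:inf}). Hence, for bounded $\alpha$, exactly the same problems are learnable as with full information. For binary losses of Littlestone dimension $d\ge1$ the regret is $\cO(\sqrt{\alpha dT}\ln T)$. For real-valued losses the exponent of $T$ gets worse, and Theorem~\ref{t:lower} shows that the displayed bound gives the right worst-case exponent.

\paragraph{Fixed graph.} Our main result is that this deterioration disappears when the graph does not change. For every loss class and every undirected graph, the regret is
\[
\cO\bigl(\alpha^{3/2}\,(\Rad_T+\sqrt T)\ln^2T\bigr)
\]
(Theorem~\ref{t:fixed}). No relation between the graph and the losses is assumed. The theorem also covers directed graphs, through the maximum acyclic subgraph.

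\medskip
The table gives the worst-case regret, up to logarithmic factors, over classes with $\Rad_n\le n^{1-1/\beta}$ for all $n$, where $\beta\ge2$ and $\alpha\ge2$. Its last column also describes linear losses on finite subsets of the unit ball of a Hilbert space.

\begin{center}
\begin{tabular}{lll}
Feedback & General $\beta$ & $\beta=2$\\ \hline
Full information & $T^{1-1/\beta}$ & $\sqrt T$\\
Fixed undirected graph & at most $\alpha^{3/2}\,T^{1-1/\beta}$ & at most $\alpha^{3/2}\sqrt T$\\
Changing graphs, informed & $\alpha^{1/(\beta+2)}\,T^{1-1/(\beta+2)}$ & $\alpha^{1/4}\,T^{3/4}$\\
Changing graphs, uninformed & $T$ & $T$
\end{tabular}
\end{center}

The closest earlier results concern particular forms of feedback. Daniely and Helbertal \cite{DH} and Raman et al.\ \cite{Raman} bound the regret of bandit multiclass classification through Littlestone-type dimensions. Cesa-Bianchi et al.\ \cite{CGGG} apply chaining to Lipschitz policies under one-sided feedback, and Eldowa and Gaillard \cite{EG} obtain improved nonparametric rates under two-point feedback. In those two models the player can directly observe the difference between the losses of similar actions. Gerchinovitz and Lattimore \cite{GL} showed that a bandit player cannot profit from such similarity, and our informed lower bound uses their idea of common noise. A general graph does not guarantee direct comparisons.

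Our upper bounds use the information-theoretic analysis of Thompson sampling \cite{RVR} together with minimax duality, as in \cite{BDKP}. That analysis has been applied to feedback graphs \cite{LBS}, to quantized optimal actions \cite{DVR}, and with chaining for linear bandits \cite{GROS}. Our way of forming clusters is a dynamic version of the extraction of nearly homogeneous sets in stable regularity \cite{MSh}; see also \cite{HLM}. The main new ingredient is a decomposition of the clusters along sparse cuts of the graph, with a potential that limits the number of cuts over the whole game. The resulting strategies are not computationally efficient.

\paragraph{Paper Organization:} Section~\ref{s:prel} fixes the protocol and notation. Sections~\ref{s:uninf}, \ref{s:inf} and~\ref{s:fixed} treat the three settings, and Section~\ref{s:conc} lists open questions. The proofs are in the appendices, grouped by section.

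\section{Learning protocol, notation, and preliminaries}\label{s:prel}

A problem consists of an action set $V=\{1,\dots,K\}$ and a class $\cL\subseteq[0,1]^V$ of loss functions, both known to the player. We take $V$ and $\cL$ finite, but no bound depends on their sizes.\footnote{An infinite $\cL$ becomes finite when losses are rounded to multiples of $1/T$. This changes the regret and $\Rad_T$ by at most $1$.} In round $t=1,\dots,T$, where $T\ge2$, the adversary picks $\ell_t\in\cL$ and a directed graph $G_t$ on $V$ with all self-loops. Both may depend on the player's past actions. The player picks $I_t\in V$ and observes $\ell_t(j)$ for each $j$ with $I_t\to j$ in $G_t$. The regret is
\[
\max_{j\in V}\ \E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(j)\bigr).
\]
Its minimax value is written $R_T(G)$ when $G_t=G$ for all $t$, and $\Rfull_T$ when $G$ is complete. It is written $\Rinf_T(\alpha)$ in the informed setting with the constraint $\alpha(G_t)\le\alpha$.

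The independence number $\alpha(G)$ is the largest size of a set with no arcs between distinct members. We write $\mas(G)$ for the largest size of a set inducing no directed cycles other than self-loops. Always $\alpha(G)\le\mas(G)$, with equality for undirected graphs. Let $N^-(j)=\{i:i\to j\}$. For a distribution $\pi$ on $V$, let $\ell(\pi)=\sum_j\pi(j)\ell(j)$.

The \emph{sequential Rademacher complexity} of $\cL$ is
\[
\Rad_T=\sup\ \E\max_{j\in V}\sum_{t=1}^T\sigma_t\,\ell_t(j),
\]
where the $\sigma_t$ are independent uniform signs and the supremum is over rules choosing $\ell_t\in\cL$ from $\sigma_1,\dots,\sigma_{t-1}$. It satisfies $\Rfull_T\le2\,\Rad_T$ \cite{RST}.

The \emph{sequential fat-shattering dimension} $\fat_\eps(U)$ of $U\subseteq V$ is $-1$ if $U$ is empty, and nonnegative otherwise. For $n\ge0$, it is at least $n+1$ if, for some $\ell\in\cL$ and $y\in\mathbb R$, both $\{j\in U:\ell(j)\le y-\eps\}$ and $\{j\in U:\ell(j)\ge y+\eps\}$ have dimension at least $n$. Note that $\fat_\eps(V)\le\log_2K$. For binary losses and $\eps\le1/2$ this is the Littlestone dimension.

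\paragraph{Reduction to a known prior.} Consider the finite zero-sum game between deterministic players and pairs consisting of a deterministic adversary and a comparator $J\in V$. By the minimax theorem, it suffices to give, for each prior on such pairs, a player for which $\E\sum_t(\ell_t(I_t)-\ell_t(J))$ is small. Let $\cF_t$ be what the player knows just before choosing $I_t$, and let
\[
p_t(j)=\Pr(J=j\mid\cF_t).
\]
Given $\cF_t$, the action $I_t$ is independent of $(J,\ell_t)$. \emph{Thompson sampling} draws $I_t$ from $p_t$.

\section{The uninformed setting}\label{s:uninf}

In terms of $\ln K$, an uninformed player does essentially as well as an informed one \cite{KNVM}. This has no analogue for general classes.

\begin{theorem}\label{t:uninf}
For every $T$ there is a binary loss class of Littlestone dimension $1$, with $\Rad_n\le\sqrt n$ for all $n$, on which every uninformed player suffers regret at least $T/2$. The adversary is oblivious, and each $G_t$ is a disjoint union of two cliques.
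\end{theorem}

The adversary hides the best action in a shrinking clique, which an informed player would simply sample. The proof is in Appendix~\ref{a:uninf}.

\section{The informed setting}\label{s:inf}

\begin{theorem}\label{t:inf}
There is a universal constant $C$ such that, for every loss class, every $\alpha\ge1$, every $n\ge1$ and every $\eps>0$,
\begin{align}
\Rinf_T(\alpha)&\le\frac Tn\,\Rfull_n+C\sqrt{\alpha nT}\,\ln T,\label{e:transfer}\\
\Rinf_T(\alpha)&\le2\eps T+C\sqrt{\alpha\,(\fat_\eps(V)+1)\,T}\,\ln T.\label{e:fat}
\end{align}
\end{theorem}

The proof, in Appendix~\ref{a:inf}, groups the actions into clusters. Whenever a subset of lower dimension carries a noticeable share of the posterior mass of its cluster, it is split off. The player then needs to learn only the cluster of $J$, and this takes about as many bits as the dimension, up to a factor $\ln T$.

Letting $\eps\to0$ in \eqref{e:fat} recovers the $\sqrt{\alpha T}$ bound of \cite{source} up to logarithms. If $\Rfull_n=\cO(n^{1-1/\beta})$ and $T\ge\alpha$, then \eqref{e:transfer} with $n=\lceil(T/\alpha)^{\beta/(\beta+2)}\rceil$ gives
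\[
\Rinf_T(\alpha)=\cO\bigl(\alpha^{1/(\beta+2)}\,T^{1-1/(\beta+2)}\ln T\bigr).
\]
The argument works at a single scale, and one might expect chaining to improve it. The next result rules this out.

\begin{theorem}\label{t:lower}
For every $\beta\ge2$ there are $c_\beta,C_\beta>0$ with the following property. For all integers $\alpha\ge2$ and $T\ge C_\beta\alpha$, some class has $\Rfull_n\le2\,\Rad_n\le n^{1-1/\beta}$ for all $n$, and yet
\[
\Rinf_T(\alpha)\ge c_\beta\,\alpha^{1/(\beta+2)}\,T^{1-1/(\beta+2)}.
\]
The adversary is oblivious, and each $G_t$ is a disjoint union of $\alpha$ cliques.
\end{theorem}

\section{The fixed-graph setting}\label{s:fixed}

\begin{theorem}\label{t:fixed}
There is a universal constant $C$ such that, for every loss class and every directed graph $G$,
\[
R_T(G)\le C\,\mas(G)^{3/2}\,\bigl(\Rad_T+\sqrt T\bigr)\ln^2T.
\]
The Bayesian regret of Thompson sampling satisfies the same bound under every prior.
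\end{theorem}

If $\cL$ is closed under $\ell\mapsto1-\ell$, then $\Rfull_T\ge\Rad_T$, because the adversary can play $\frac12-\sigma_t(\ell_t-\frac12)$. This gives a direct comparison of minimax values.

\begin{corollary}
If $G$ is undirected and $\cL$ is closed under $\ell\mapsto1-\ell$, then
\[
\Rfull_T\le R_T(G)\le C\,\alpha(G)^{3/2}\,\bigl(\Rfull_T+\sqrt T\bigr)\ln^2T.
\]
\end{corollary}

The term $\sqrt T$ in Theorem~\ref{t:fixed} is necessary. A single phase of the construction for Theorem~\ref{t:lower}, with $\alpha=2$, has a fixed graph, $\Rad_T=\cO(1)$ and regret $\Omega(\sqrt T)$. The ordinary bandit problem shows that the exponent $3/2$ cannot be lowered below $1/2$.

By Theorem~\ref{t:lower}, no argument that looks at the graph one round at a time can prove Theorem~\ref{t:fixed}. The idea of the proof (Appendix~\ref{a:fixed}) is the following. Chaining writes the loss of $J$ as a sum of increments of size about $2^{-k}$, and each increment must be estimated with noise proportional to its size. The difference between two similar actions can be estimated in this way if a likely action reveals both. More generally, it suffices to have a flow between them that passes through such comparisons.

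If there is no flow, there is a sparse cut. We then give the two sides separate names, which costs entropy, and pick a representative on the new side. A typical action that sees this representative sees nothing across the cut. Since the graph is fixed, that action can never play the same role for another representative of the cluster. Each cut thus uses up an $\Omega(1/\mas(G))$ share of the actions, measured by the posterior. As the posterior is a martingale, this limits the expected number of cuts over the whole game. All of this structure belongs to the analysis, and the player just samples from the posterior.

\section{Conclusions and Open Questions}\label{s:conc}

For general loss classes, a fixed undirected graph preserves the rate given by the sequential Rademacher complexity. Changing graphs shown in advance preserve learnability but not the rate, and graphs shown afterwards preserve neither. We leave three questions open.
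\begin{enumerate}
\item We do not know the optimal power of $\mas(G)$ in Theorem~\ref{t:fixed}. It lies between $1/2$ and $3/2$.
\item Can $\alpha(G)$ replace $\mas(G)$ for fixed directed graphs? Acyclicity enters only in Lemma~\ref{l:pools}.
\item For which classes and graphs can these bounds be attained efficiently?
\end{enumerate}

\appendix

\section{Technical lemmas for Section~\ref{s:prel}}

The first two lemmas are standard.

\begin{lemma}\label{l:rad}
$\Rad_T\ge\frac\eps2\sqrt{T\min\{\fat_\eps(V),T\}}$.
\end{lemma}
\begin{proof}
Let $n\ge1$ be the minimum. The definition of $\fat_\eps$ gives a binary tree of depth $n$ whose nodes carry pairs $(\ell,y)$. Descend it in $n$ blocks of $b=\lfloor T/n\rfloor$ rounds, repeating the loss of the current node throughout a block and branching on the sign of the block's sum of the $\sigma_t$. For an action $j$ at the leaf reached, each block contributes at least $\eps|\sum\sigma_t|$ to $\sum_t\sigma_t(\ell_t(j)-y_t)$. By Khintchine's inequality this has mean at least $\eps\sqrt{b/2}\ge\frac\eps2\sqrt{T/n}$. The terms $\sigma_ty_t$ and the leftover rounds have mean zero.
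\end{proof}

\begin{lemma}\label{l:turan}
Let $\alpha(G)\le\alpha$, let $p$ be a distribution on $V$, and let $q(j)=p(N^-(j))$.
\begin{enumerate}
\item[(a)] $p\{j:q(j)\le\theta\}\le2\alpha\theta$ for every $\theta>0$.
\item[(b)] If $q\ge\theta$ everywhere, then $\sum_jp(j)/q(j)\le1+2\alpha\ln(1/\theta)$.
\item[(c)] Some distribution $\mu$ has $\mu(N^-(j))\ge1/(2\alpha)$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Motzkin--Straus inequality \cite{MoSt}, the sum of $p(i)p(j)$ over ordered pairs of equal or adjacent members of a set $U$ is at least $p(U)^2/\alpha$. Hence $\sum_{j\in U}p(j)q(j)\ge p(U)^2/(2\alpha)$. Taking $U=\{q\le\theta\}$ gives (a), and integrating the tail of $1/q$ gives (b). Taking $U=V$ and applying the minimax theorem gives (c).
\end{proof}

For partitions $\cP,\cP'$ of $V$, let $H_p(\cP)$ and $H_p(\cP\mid\cP')$ be the entropy and the conditional entropy of the part containing a draw from $p$. The \emph{cost} of a sequence of $\cF_t$-measurable partitions $\cP_t$, with $\cP_0=\{V\}$, is
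\[
\E\sum_{t=1}^TH_{p_t}(\cP_t\mid\cP_{t-1}).
\]
Cost is subadditive under common refinement. If $\cP_t$ arises from $\cP_{t-1}$ in several steps, the $t$-th term is at most the sum of the conditional entropies of the steps. Throughout, $J_t'$ denotes a draw from $p_t$ that is independent of everything else given $\cF_t$.

\begin{lemma}\label{l:info}
Let $(\cP_t)$ have cost at most $h$. Let $X_t(j)$ be determined by $\cF_t$, the action and observations of round $t$, and the part of $\cP_t$ containing $j$. If $\E\sum_tX_t(J)^2\le v$ and $\E\sum_tX_t(J_t')^2\le v$, then
\[
\E\sum_t\bigl(X_t(J_t')-X_t(J)\bigr)\le2\sqrt{vh}.
\]
\end{lemma}
\begin{proof}
Condition on $\cF_t$. Let $P$ be the joint law of the part of $J$ and the data of round $t$, and let $Q$ be the product of its two marginals. By Cauchy--Schwarz and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$,
\[
\E_QX_t-\E_PX_t\le\sqrt{2\,(\E_PX_t^2+\E_QX_t^2)\,\mathrm{KL}(P\|Q)}.
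\]
The divergence is a mutual information, and its mean is at most $\E[H_{p_t}(\cP_t)-H_{p_{t+1}}(\cP_t)]$. The sum of these means is at most $\E\sum_t[H_{p_t}(\cP_t)-H_{p_t}(\cP_{t-1})]\le h$. A second application of Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{s:uninf}}\label{a:uninf}

\begin{proof}[Proof of Theorem~\ref{t:uninf}]
Let $V=\{1,\dots,2T\}^T$, and let $\cL$ consist of the functions $j\mapsto\Ind{j\ne i}$ for $i\in V$. Its Littlestone dimension is $1$. With $\mathbf e_i$ the standard basis vectors, $\Rad_n\le\sup\E\|\sum_t\sigma_t\mathbf e_{i_t}\|_2\le\sqrt n$.

Draw $J$ uniformly and put $\ell_t(j)=\Ind{j\ne J}$. Let $S_t$ be the set of actions agreeing with $J$ in the first $t$ coordinates, and let $G_t$ consist of the cliques $S_t$ and $V\setminus S_t$. Call round $t$ a hit if $I_t\in S_t$. If there was no hit before round $t$, all observed losses equal $1$, and the player's information is a function of the first $t-1$ coordinates of $J$. So the first hit occurs in round $t$ with probability at most $1/(2T)$. With probability at least $1/2$ there is no hit, and then the player loses $T$ while $J$ loses $0$.
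\end{proof}

\section{Technical lemmas and proofs from Section~\ref{s:inf}}\label{a:inf}

\subsection{Clusters}\label{a:clusters}

A \emph{rank} is a monotone integer-valued function $\rk$ on subsets of $V$ that is $-1$ on the empty set and nonnegative otherwise. We maintain a partition of $V$ into \emph{clusters}, starting from $\{V\}$. A cluster may lose members but never gains any. Its \emph{base} $U$ is the set with which it was created. A subset of $U$ is \emph{small} if its rank is less than $\rk(U)$.

Given $\ell\in\cL$, call $j\in U$ \emph{low} if $\{i\in U:\ell(i)\le\ell(j)\}$ is small, \emph{high} if $\{i\in U:\ell(i)\ge\ell(j)\}$ is small, and \emph{extreme} if it is low or high. The low actions form a small set, and so do the high ones. For $\rk=\fat_\eps$,
\begin{equation}\label{e:close}
j\text{ not low and }j'\text{ not high}\quad\Longrightarrow\quad\ell(j')-\ell(j)<2\eps.
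\end{equation}
Otherwise $\ell$ would separate two subsets of full rank by $2\eps$, giving $U$ a larger rank.

Fix $\delta\in(0,1)$. At the start of round $t$ we apply the following rule as long as possible.

\paragraph{Ejection rule.} If a cluster $B$ has a small subset $Y$ with $p_t(Y)>\delta p_t(B)$, remove $Y$ from $B$ and make it a new cluster.

\medskip
An ejection lowers the rank of the base of every ejected action. So the process stops, and no action is ejected more than $\rk(V)$ times in total. When it stops,
\begin{equation}\label{e:good}
p_t(Y\cap B)\le\delta\,p_t(B)\qquad\text{for every cluster $B$ and every small subset $Y$ of its base.}
\end{equation}
The binary entropy of $x$ is at most $x\ln(e/x)$. Hence, for an ejected set $Y$,
\begin{equation}\label{e:ejcost}
H_{p_t}\bigl(\{Y,V\setminus Y\}\mid\cP\bigr)\le p_t(Y)\ln(e/\delta)
\end{equation}
whenever $B$ is a union of parts of $\cP$. The expected sum of $p_t(Y)$ over all ejections is the expected number of ejections of $J$.

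\begin{lemma}\label{l:extreme}
Suppose the clusters of round $t$ are $\cF_t$-measurable and satisfy \eqref{e:good}, for every $t$, and no action moves to a new cluster more than $D$ times. Then
\[
\sum_{t=1}^T\Pr\bigl(J\text{ is extreme for }\ell_t\text{ and }I_t\to J\bigr)\le D+1+2\delta T.
\]
\end{lemma}
\begin{proof}
Let $t<T$ and let $B$ be a cluster of round $t$. Let $Y$ be the largest small set among the nested sets $\{j\in B:I_t\to j,\ \ell_t(j)\le y\}$, $y\in\mathbb R$. It is $\cF_{t+1}$-measurable and contains every observed low member of $B$. Apply \eqref{e:good} in round $t+1$ to $Y$ and what remains of $B$, and sum over $B$. This shows that the probability that $J$ is low, is observed, and stays in its cluster is at most $\delta$. High actions are treated in the same way. The rounds after which $J$ moves contribute at most $D$, and round $T$ at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:inf}}

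Take $\delta=1/T$. For each of the two bounds we specify a rank, a number $\eta$, and a distribution $\pi_B$ for each current cluster of positive mass, such that
\begin{equation}\label{e:proxy}
\ell(\pi_B)\le\ell(j)+\eta\qquad\text{for all $\ell\in\cL$ and all $j\in B$ that are not low for $\ell$.}
\end{equation}

For \eqref{e:fat}, take $\rk=\fat_\eps$ and $\pi_B=p_t(\cdot\mid B)$. By \eqref{e:close} and \eqref{e:good}, condition \eqref{e:proxy} holds with $\eta=2\eps+\delta$.

For \eqref{e:transfer}, take $\eta=\Rfull_n/n+1/T$. Consider the game in which distributions $\pi_1,\pi_2,\dots$ on $V$ are announced in turn, and each $\pi_s$ is answered by some $\ell_s\in\cL$. Let $\rk(U)$ be the largest number of rounds for which the answering side can ensure that some $j\in U$ has $\ell_s(j)\le\ell_s(\pi_s)-\eta$ in all of them.

We have $\rk(V)<n$. Otherwise, given any full-information player, we could let $\pi_s$ be the law of its $s$-th action after $\ell_1,\dots,\ell_{s-1}$, and force regret $\eta n>\Rfull_n$. By the definition of the rank, for each base $U$ there is a distribution $\pi$ such that $\{j\in U:\ell(j)\le\ell(\pi)-\eta\}$ is small for every $\ell$. Taking it as $\pi_B$ gives \eqref{e:proxy}.

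Now let $d=\rk(V)$ and $\gamma=\sqrt{\alpha(d+1)/T}$. If $\gamma>1/2$ the bounds are trivial. Otherwise draw $I_t$ from
\[
(1-\gamma)\sum_Bp_t(B)\,\pi_B+\gamma\mu_t,
\]
where $\mu_t$ is given by Lemma~\ref{l:turan}(c) for $G_t$. Each action $i$ is then observed with probability $q_t(i)\ge\gamma/(2\alpha)\ge1/(2T)$. For $j\in B$ put
\[
X_t(j)=\sum_i\pi_B(i)\,\frac{\ell_t(i)\,\Ind{I_t\to i}}{q_t(i)}.
\]
Its mean over $I_t$ is $\ell_t(\pi_B)$. Therefore
\[
\E\,\ell_t(I_t)\le\gamma+\E X_t(J_t'),\qquad \E X_t(J)\le\E\,\ell_t(J)+\eta+\Pr(J\text{ is low for }\ell_t).
\]
By Lemma~\ref{l:extreme}, the last probabilities sum to at most $2\alpha(d+3)/\gamma$. By Jensen's inequality and Lemma~\ref{l:turan}(b), both $X_t(J)$ and $X_t(J_t')$ have second moment at most
\[
\E\sum_Bp_t(B)\sum_i\frac{\pi_B(i)}{q_t(i)}\le2+4\alpha\ln(2T).
\]
By \eqref{e:ejcost}, the cluster partitions have cost at most $d\ln(eT)$. Lemma~\ref{l:info} bounds the regret by
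\[
\eta T+\gamma T+\frac{2\alpha(d+3)}{\gamma}+\cO\bigl(\sqrt{\alpha dT}\ln T\bigr)=\eta T+\cO\bigl(\sqrt{\alpha(d+1)T}\ln T\bigr),
\]
which proves both claims. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

For an integer $M\ge18$ let
\[
\Delta=\frac1{2M},\qquad d=\lfloor M^\beta\rfloor,\qquad n_0=3\Bigl\lfloor\frac{M^2}{324}\Bigr\rfloor,\qquad \tau=\frac{2\alpha n_0}3.
\]
Take the largest $M$ with $d\tau\le T$. Then $M=\Theta((T/\alpha)^{1/(\beta+2)})$ and $d\tau=\Theta(T)$, with constants depending on $\beta$. Let $V=\{1,\dots,\alpha\}^d$. The class consists of the zero function and the functions
\[
\ell_{x,b,z}(j)=\Delta\bigl(z+\Ind{j_x\ne b}\bigr),\qquad 1\le x\le d,\quad1\le b\le\alpha,\quad1\le z\le2M-1.
\]
Up to an additive constant, $\ell_{x,b,z}(j)$ equals $-\Delta\langle v_j,\mathbf e_{x,b}\rangle$, where $v_j=\sum_x\mathbf e_{x,j_x}$ has norm $\sqrt d$. Since $\beta\ge2$,
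\[
\Rad_n\le\Delta\min\{n,\sqrt{dn}\}\le\Delta\,d^{1/\beta}n^{1-1/\beta}\le\tfrac12n^{1-1/\beta}.
\]

Draw $J$ uniformly. Play $d$ phases of $\tau$ rounds, followed by zero losses. In phase $x$, two actions are adjacent if their $x$-th coordinates agree, and $\ell_t=\ell_{x,J_x,z_t}$. The $z_t$ are independent with law $\nu(z)\propto\min\{z,2M-z\}^2$ on $\{1,\dots,2M-1\}$. The normalizing constant is at least $2M^3/3$, so
\[
\sum_z\bigl(\sqrt{\nu(z)}-\sqrt{\nu(z-1)}\bigr)^2\le3/M^2.
\]
Thus $n_0$ samples from $\nu$ and $n_0$ samples from its shift by one are within total variation distance $\sqrt{3n_0}/M\le1/6$.

Phase $x$ is a bandit problem whose $\alpha$ arms are the values of coordinate $x$. Condition on the earlier phases and on the player's randomness. Consider a null model in which every arm returns $\Delta(z_t+1)$. There, a uniformly random arm $b$ is pulled more than $n_0$ times with probability at most $\tau/(\alpha n_0)=2/3$. This event is determined by the first $n_0$ samples of $b$ and the samples of the other arms. So in the real game, $J_x$ is pulled more than $n_0$ times with probability at most $5/6$. As $n_0\le3\tau/4$, the phase contributes expected regret at least $\Delta\tau/24$. The total is $\Omega(T/M)$, as required.

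For $\beta=2$ we have $\ell_{x,b,z}(j)=\langle(1,\Delta v_j),(\Delta(z+1),-\mathbf e_{x,b})\rangle$, and both vectors have norm at most $\sqrt2$. After rescaling, this is a class of linear losses on the unit ball. \qed

\section{Technical lemmas and proofs from Section~\ref{s:fixed}}\label{a:fixed}

Fix a prior and let the player use Thompson sampling. Put $m=\mas(G)$. We may assume $m\le T$. Let $\eps_k=2^{-k}$ and $d_k=\fat_{\eps_k}(V)$, so that $d_0=0$. Let $L$ be the largest integer $k\le\log_2T$ with $d_k\le T$. By Lemma~\ref{l:rad},
\begin{equation}\label{e:scales}
\eps_k\sqrt{d_kT}\le2\,\Rad_T\quad(k\le L),\qquad\eps_LT\le4\,\Rad_T+2.
\end{equation}
Set
\[
\rho=T^{-5},\qquad\delta=T^{-12},\qquad\Lambda=\lceil5\log_2T\rceil,\qquad D_k=\Lambda+d_1+\dots+d_k.
\]
We divide the actions into pools, the pools into clusters at $L$ levels, and the clusters into cells. Pools ensure that actions are observed often enough. Clusters ensure that their losses are close, and cells ensure that these losses can be compared.

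\subsection{Pools}

We define $\cF_t$-measurable sets $V_t^r$ by induction on $r$, starting from $V_t^0=V$. Given $V_t^r$ for all $t\le T$, let $E_r$ be the event $\{J\in V_T^r\}$, and put
\[
w_t^r(j)=\Pr(J=j\text{ and }E_r\mid\cF_t),\qquad s_t^r=w_t^r(V).
\]
Call $j$ \emph{$r$-starved} in round $t$ if $w_t^r(N^-(j))<s_t^r/(2m)$. Let $V_t^{r+1}$ consist of the members of $V_t^r$ that were $r$-starved in some round up to $t$. The player does not use these objects, so the definition is not circular.

Each $w_t^r(j)$ is a martingale in $t$, and $w_t^{r+1}\le w_t^r\le p_t$. The sets $V_t^r$ grow with $t$, so $w_t^r=p_t$ on $V_t^r$. For $r<\Lambda$, \emph{pool} $r$ is $V_t^r\setminus V_t^{r+1}$, and pool $\Lambda$ is $V_t^\Lambda$. Thus
\begin{equation}\label{e:pool}
p_t(\text{pool }r)\le s_t^r,\qquad\text{and}\qquad w_t^r(N^-(j))\ge\frac{s_t^r}{2m}\ \text{ for $j$ in pool $r<\Lambda$.}
\end{equation}

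\begin{lemma}\label{l:pools}
$\Pr(E_{r+1})\le\Pr(E_r)/2$. In particular, $\Pr(J\in V_t^\Lambda)\le\rho$ for all $t$.
\end{lemma}
\begin{proof}
Build a list $v_1,v_2,\dots$ as the game proceeds. Whenever some action is $r$-starved and has no arc to a listed action, append one such action. The listed actions are distinct because of the self-loops, and no arc leads from a later one to an earlier one. So the list has length at most $m$. Every action that is ever $r$-starved has an arc to a listed action.

Let $\tau_i$ be the stopping time at which $v_i$ is listed. Then
\[
\Pr(E_r,\ \tau_i\le T,\ J\to v_i)=\E\bigl[w^r_{\tau_i}(N^-(v_i))\,\Ind{\tau_i\le T}\bigr]\le\frac{\E\bigl[s^r_{\tau_i}\,\Ind{\tau_i\le T}\bigr]}{2m}\le\frac{\Pr(E_r)}{2m}.
\]
Sum over $i\le m$.
\end{proof}

\subsection{Nested clusters}

For each level $k=1,\dots,L$ we maintain clusters as in Appendix~\ref{a:clusters}, with rank $\fat_{\eps_k}$. Level $1$ refines the pools, and each level refines the previous one. Round $t$ starts with two steps.
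\begin{enumerate}
\item For $r=0,\dots,\Lambda-1$ in turn, \emph{promote} to pool $r+1$ the set $Y$ of current members of pool $r$ that lie in $V_t^{r+1}$. Each cluster $B$ meeting $Y$ loses $B\cap Y$, which becomes a new cluster.
\item Apply the ejection rule at all levels as long as possible. When $Y$ is ejected at level $k$, each cluster $B$ of a later level that meets $Y$ also loses $B\cap Y$, which becomes a new cluster.
\end{enumerate}
The rank of the base of an action never increases at any level. So the process stops, \eqref{e:good} then holds at every level, and an action changes its level-$k$ cluster at most $D_k$ times.

Call a promotion, or an ejection at a level at most $k$, a \emph{$k$-move}. If it moves $Y$, the conditional entropy of membership in $Y$ given the level-$k$ clusters is at most $p_t(Y)\ln(e/\delta)$, plus $\delta$ in the case of a promotion. This follows from \eqref{e:ejcost} and from $x\ln(e/x)\le x\ln(e/\delta)+\delta$. There are at most $\Lambda T$ promotions. Therefore
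\begin{equation}\label{e:moves}
\E\sum_{k\text{-moves}}\Bigl(p_t(Y)+H_{p_t}\bigl(\{Y,V\setminus Y\}\mid\text{level-$k$ clusters}\bigr)\Bigr)=\cO(D_k\ln T).
\end{equation}

\subsection{Cells and cuts}

Consider a cluster $B$ in pool $r$, at any level. Write $w=w_t^r$, $s=s_t^r$ and $\phi=s/(4m)$. The members of $B$ are divided into \emph{cells} and one set of \emph{discarded} actions. A cell $C$ may have an \emph{anchor} $a_C$, which is an action in the base of $B$. A new cluster consists of one cell with no anchor. An action that leaves $B$ also leaves its cell, but an anchor keeps its role after leaving. Define
\[
\Psi_B=\sum_{\text{cells }C}w\bigl\{i\in V:\ i\text{ has an arc into }C\text{ and no arc to }a_C\bigr\},
\]
where the second condition is void if $C$ has no anchor.

For $u$ in a cell $C$, form a bipartite network. One side consists of the members of $C$ and its anchor. The other side has an \emph{observer} node for each $i\in V$, joined to those $j$ with $i\to j$. Only nodes have capacities. Observer $i$ has capacity $w(i)$. The actions $u$ and $a_C$ have infinite capacity, and any other action $j$ has capacity $s\,p_t(j\mid B)/\rho$.

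Call $u$ \emph{linked} if $C$ has an anchor and either $u=a_C$ or the network carries a flow of value $\phi$ from $u$ to $a_C$. Other members of cells are \emph{unlinked}. In round $t$, after the clusters have been updated, we process each cluster with $r<\Lambda$ and $p_t(B)>0$ as follows.

\paragraph{Reset.} If $\Psi_B>s$, merge all of $B$ into one cell with no anchor. In either case we now have $\Psi_B\le s$.

\paragraph{Cut.} Repeat the following while the unlinked actions have mass more than $\rho$ under $p_t(\cdot\mid B)$. Draw $u$ from $p_t$ conditioned on these actions, and let $C$ be its cell. By the max-flow min-cut theorem, some set $A$ of actions and set $\Gamma$ of observers, of total capacity less than $\phi$, separate $u$ from $a_C$. (If there is no anchor, take both sets empty.) Let $C_1$ be the set of actions reachable from $u$ after deleting $A$ and $\Gamma$. Discard $A$. Replace $C$ by the cell $C_1$ with anchor $u$, and the cell $C_2=C\setminus(C_1\cup A)$ with the old anchor, if any.

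\medskip
The draws use a random seed that is independent of the game. The player, the pools and the clusters do not depend on it. We include the seed in every $\cF_t$, which changes neither $p_t$ nor $w_t^r$.

\begin{lemma}\label{l:cut}
Each cut lowers $\Psi_B$ by at least $\phi$. In one round, a cluster undergoes at most $4m$ cuts and discards mass at most $\rho\,p_t(B)$.
\end{lemma}
\begin{proof}
Let $n_i$ and $n_i'$ be the numbers of terms that observer $i$ contributes to $\Psi_B$ through $C$ before the cut, and through $C_1,C_2$ after it. We claim that
\[
n_i'\le n_i+\Ind{i\in\Gamma}-\Ind{i\to u}.
\]
The contribution through $C_2$ is at most $n_i$, and that through $C_1$ is at most $1-\Ind{i\to u}$. This settles the case $i\in\Gamma$. If $i$ has no arc into $C_1$, then $n_i'\le n_i$ and $i\not\to u$. If $i\notin\Gamma$ has an arc into $C_1$, then it has no arc into $C_2$ or to $a_C$, since these are unreachable. So $n_i=1$ and $n_i'=1-\Ind{i\to u}$.

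Multiply the claim by $w(i)$ and sum. Since $w(\Gamma)<\phi$, and $w(N^-(u))\ge2\phi$ by \eqref{e:pool}, the first assertion follows. As $0\le\Psi_B\le s$, there are at most $4m$ cuts. Finally, the capacity of $A$ is less than $\phi$, so $p_t(A\mid B)\le\rho/(4m)$.
\end{proof}

Let $\cP_t^k$ be the partition of $V$ into the cells and discarded sets of the level-$k$ clusters, after the processing of round $t$. The next lemma is the heart of the proof.

\begin{lemma}\label{l:cost}
The sequence $(\cP_t^k)_t$ has cost $\cO(mD_k\ln T)$.
\end{lemma}
\begin{proof}
Write $s_B$ for the value of $s$ in the pool of $B$. Consider the sum over level-$k$ clusters
\[
\Phi=\sum_Bp_t(B)\ln\frac{s_B+\Psi_B}{p_t(B)},
\]
where terms with $p_t(B)=0$ are zero. Initially $\Phi=\ln2$, and $\Phi\ge0$ by \eqref{e:pool}. It changes in four ways.

\emph{Passing from round $t$ to round $t+1$}, with the clusters, their pool indices, the cells and the anchors held fixed. Because the graph does not change, $\Psi_B$ is a fixed linear combination of the weights $w^r_t(i)$. So $p_t(B)$ and $s_B+\Psi_B$ each make a martingale step. The function $(x,y)\mapsto x\ln(y/x)$ is jointly concave, so $\Phi$ does not increase in expectation.

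\emph{A $k$-move of a set $Y$.} Removing members does not increase $\Psi_B$. A cluster $B'$ split from $B$ has $\Psi_{B'}\le s_{B'}\le s_B$, so $s_{B'}+\Psi_{B'}\le2(s_B+\Psi_B)$. Hence $\Phi$ increases by at most $p_t(Y)\ln2$ plus the conditional entropy in \eqref{e:moves}.

\emph{A reset} does not increase $\Phi$.

\emph{A cut in $B$} lowers $\Phi$ by at least $p_t(B)\phi/(2s_B)=p_t(B)/(8m)$, by Lemma~\ref{l:cut} and $\Psi_B\le s_B$.

Together with \eqref{e:moves}, these facts give
\[
\E\sum_{\text{cuts at level }k}p_t(B)=\cO(mD_k\ln T).
\]
A cut contributes at most $p_t(B)\ln3$ to the cost, and a reset contributes nothing. The contribution of the $k$-moves is bounded by \eqref{e:moves}.
\end{proof}

\subsection{Estimates along flows}

Fix a round $t$ and write $\ell=\ell_t$ and $I=I_t$. We consider only actions $u$ with $p_t(u)>0$. For $u$ in pool $r<\Lambda$, with $w$, $s$ and $\phi$ as above, put
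\[
W(u)=\frac{w(I)}{\phi\,p_t(I)},\qquad g_0(u)=\frac{w(I)\,\Ind{I\to u}}{p_t(I)\,w(N^-(u))}\,\ell(u).
\]
Let a bar denote the mean over $I\sim p_t$ with $\ell$ held fixed. Then $\bar g_0(u)=\ell(u)$ and $\overline W(u)=4m$. Since $w\le p_t$, the mean of $W(u)^2$ is at most $16m^2/s$.

Suppose that $u$ is linked at level $k$ to an anchor $a\ne u$. Scale its flow to value one and decompose it into simple paths. Let $f(j,i,j')$ be the total weight of the paths that go from action $j$ through observer $i$ to action $j'$. Define
\[
g_k(u)=\frac1{p_t(I)}\sum_{j,j'}f(j,I,j')\,\bigl[\ell(j)-\ell(j')\bigr]_k,
\]
where $[\,\cdot\,]_k$ denotes truncation to $[-3\eps_k,3\eps_k]$. This uses only observed losses. In all other cases let $g_k(u)=0$, and in pool $\Lambda$ let $W=g_0=0$. The observer capacities, and \eqref{e:pool} for $k=0$, give
\begin{equation}\label{e:gbound}
|g_k(u)|\le3\eps_kW(u)\qquad(0\le k\le L).
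\end{equation}

\begin{lemma}\label{l:bias}
Let $u$ be linked at level $k\ge1$ to an anchor $a$ that is not extreme for $\ell$. Suppose $\ell(u)$ is within $3\eps_k$ of the loss of every non-extreme action in the base of its level-$k$ cluster $B$. Then
\[
\bigl|\bar g_k(u)-(\ell(u)-\ell(a))\bigr|\le16m\delta/\rho.
\]
\end{lemma}
\begin{proof}
Without truncation, the differences along each path sum to $\ell(u)-\ell(a)$. By \eqref{e:close} and the hypotheses, truncation affects only steps adjacent to an interior extreme action, and it changes each by at most $1$. The weight through an interior action $j$ is at most $4m\,p_t(j\mid B)/\rho$, and each visit involves two steps. By \eqref{e:good}, extreme actions have mass at most $2\delta$ under $p_t(\cdot\mid B)$.
\end{proof}

For $1\le k\le L$, let $Z_k(j)$ be the intersection of the parts of $\cP_t^k$ and $\cP_t^{k-1}$ containing $j$, where $\cP_t^0=\{V\}$. The chaining increments are
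\[
X_t^k(j)=\sum_up_t\bigl(u\mid Z_k(j)\bigr)\,\bigl(g_{k-1}(u)-g_k(u)\bigr).
\]
Since $W$ is constant on each pool, \eqref{e:gbound} gives $|X_t^k(j)|\le9\eps_kW(j)$. Let $\hat J$ stand for either $J$ or $J_t'$. Given $\cF_t$, it has law $p_t$ and is independent of $I$. So \eqref{e:pool} yields
\begin{equation}\label{e:var}
\E\,X_t^k(\hat J)^2\le81\eps_k^2\cdot16m^2\Lambda.
\end{equation}

\begin{lemma}\label{l:chain}
For $\hat J\in\{J,J_t'\}$,
\[
\Bigl|\E\Bigl[\ell_t(\hat J)-\sum_{k=1}^LX_t^k(\hat J)\Bigr]\Bigr|\le2\eps_L+76m\sum_{k=1}^L\eps_k\Pr\bigl(\hat J\text{ is extreme for $\ell_t$ at level }k\bigr)+\cO(1/T).
\]
\end{lemma}
\begin{proof}
Draw $u_k$ from $p_t(\cdot\mid Z_k(\hat J))$ with fresh randomness, and put $\xi_k=\bar g_{k-1}(u_k)-\bar g_k(u_k)$. Then $\E\xi_k=\E X_t^k(\hat J)$ and $|\xi_k|\le36m\eps_k$. We exclude three unlikely events.

(i) \emph{$\hat J$ is in pool $\Lambda$, or some $u_k$ is discarded or unlinked at level $k$, or at level $k-1\ge1$.} Each $u_k$ has law $p_t$ given $\cF_t$, as $J$ does. At a given level, $J$ is unlinked with probability at most $\rho$. By Lemma~\ref{l:cut}, it has ever been discarded with probability at most $T\rho$. With Lemma~\ref{l:pools}, the event has probability at most $\rho+2L(T+1)\rho$.

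(ii) \emph{Some $u_k$ is extreme at level $k$.} By Lemma~\ref{l:cut}, a cluster has at most $4mT+2$ parts. Since the levels are nested, a level-$k$ cluster $B$ contains at most $(4mT+2)^2$ sets $Z=Z_k(j)$. By \eqref{e:good}, whatever $\ell$ is, a draw from $p_t(\cdot\mid Z)$ is extreme with probability at most $2\delta\,p_t(B)/p_t(Z)$. Averaging over $Z$ with weights $p_t(Z)$, the event has probability at most $2L\delta(4mT+2)^2$.

(iii) \emph{At some level, the anchor of the cell of $\hat J$ is extreme.} Here we condition on the whole play of the game and on $\hat J$, but not on the seed. This fixes $\ell$ and the history of the clusters. At most $4mT$ anchors have been drawn in the level-$k$ cluster of $\hat J$. Each came from the posterior on that cluster in some round, conditioned on a set of relative mass more than $\rho$. Property \eqref{e:good} held in that round for all small subsets of the base, including the low and the high actions of $\ell$. So each anchor, given the earlier draws, is extreme with probability at most $2\delta/\rho$. The event has probability at most $8LmT\delta/\rho$.

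These events have total probability $\cO(T^{-3})$. Since $|\ell(\hat J)-\sum_k\xi_k|\le37m$, they contribute $\cO(1/T)$. Assume that none of them occurs. Let $y_k$ be the loss of the level-$k$ anchor of $\hat J$, and let $y_0=0$. Let $n\in\{0,\dots,L\}$ be the largest index such that $\hat J$ is not extreme at any of the levels $1,\dots,n$.

Fix $k\le n$. The action $u_k$ shares its cells at levels $k$ and $k-1$ with $\hat J$. It is not extreme at level $k$, so Lemma~\ref{l:bias} applies to it there. By \eqref{e:close}, $|\ell(u_k)-\ell(\hat J)|\le2\eps_k=\eps_{k-1}$. If $k\ge2$, then $\hat J$ is not extreme at level $k-1$, so Lemma~\ref{l:bias} applies to $u_k$ at that level too. If $k=1$, we use $\bar g_0=\ell$. In both cases
\[
|\xi_k-(y_k-y_{k-1})|\le32m\delta/\rho.
\]
Hence $\sum_{k\le n}\xi_k=y_n+\cO(1/T)$, and $|y_n-\ell(\hat J)|\le2\eps_n$. If $n=L$, this gives the term $2\eps_L$. If $n<L$, the remaining $\xi_k$ add at most $36m\eps_n$. The error is then at most $76m\eps_{n+1}+\cO(1/T)$, and $\hat J$ is extreme at level $n+1$.
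\end{proof}

\subsection{Proof of Theorem~\ref{t:fixed}}

We first bound the probabilities in Lemma~\ref{l:chain}. The action $J_t'$ is independent of $\ell_t$ given $\cF_t$, so by \eqref{e:good} it is extreme at level $k$ with probability at most $2\delta$. Given $\cF_t$, $J$ and $\ell_t$, the action $J$ is observed with probability $p_t(N^-(J))$. Splitting according to whether this exceeds $\theta=\sqrt{D_k/(mT)}$, Lemmas~\ref{l:turan}(a) and~\ref{l:extreme} give
\[
\sum_t\Pr(J\text{ is extreme for $\ell_t$ at level }k)\le2m\theta T+\frac{D_k+3}{\theta}=\cO\bigl(\sqrt{mD_kT}\bigr).
\]

Next, $X_t^k(j)$ depends on $j$ only through the common refinement of $\cP_t^k$ and $\cP_t^{k-1}$. By Lemma~\ref{l:cost}, this sequence of partitions has cost $\cO(mD_k\ln T)$. Lemma~\ref{l:info} and \eqref{e:var} give
\[
\E\sum_t\bigl(X_t^k(J_t')-X_t^k(J)\bigr)=\cO\bigl(m^{3/2}\eps_k\sqrt{D_kT}\,\ln T\bigr).
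\]

Under Thompson sampling, $\E\,\ell_t(I_t)=\E\,\ell_t(J_t')$. Applying Lemma~\ref{l:chain} to $J_t'$ and to $J$, and summing over $t$, we obtain
\[
\E\sum_t\bigl(\ell_t(I_t)-\ell_t(J)\bigr)\le4\eps_LT+\cO\Bigl(1+m^{3/2}\ln T\sum_{k=1}^L\eps_k\sqrt{D_kT}\Bigr).
\]
Finally, $\sqrt{D_k}\le\sqrt\Lambda+\sum_{i\le k}\sqrt{d_i}$. By \eqref{e:scales},
\[
\sum_{k=1}^L\eps_k\sqrt{D_kT}\le\sqrt{\Lambda T}+2\sum_{i=1}^L\eps_i\sqrt{d_iT}\le\sqrt{\Lambda T}+4L\,\Rad_T,
\]
and $\eps_LT\le4\,\Rad_T+2$. So the Bayesian regret is $\cO\bigl(m^{3/2}(\Rad_T+\sqrt T)\ln^2T\bigr)$ under every prior. The minimax theorem gives the same bound on $R_T(G)$. \qed

\end{document}
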